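# A Short Proof of the Convergence Rate of Guided Adversarial Robust Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transfer learning uses large auxiliary samples to improve a model for a target population with few labels. The Guided Adversarial Robust Transfer (GART) estimator of Xiong, Guo and Cai does so by mixing $L$ source models. Their main theorem says that GART attains the better of the target-only rate and the rate of the best source mixture, at an extra cost of order $L/n$. We give a self-contained proof of this theorem from one elementary lemma, applied once to each half of the target sample. The lemma treats the noise as an additional covariate and factors a difference of two squares. It needs no covering net, no separate analysis of the noise term and no quoted concentration inequality. We obtain the confidence level at which the original proof arrives, and we show that the different expression printed in the original statement cannot hold for any estimator.

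*Keywords:* Multi-Source Data; Source Mixing; Oracle Inequality; Aggregation; Random Design

## 1 Introduction

When labels from a target population are scarce, a high-dimensional regression can be improved by borrowing from related populations. Methods such as TransLasso (Li et al., 2022) and TransGLM (Tian and Feng, 2023) gain when some individual sources are close to the target. The maximin approach (Meinshausen and Bühlmann, 2015) instead protects against all mixtures of the sources, without using target labels. Xiong, Guo and Cai (2023), henceforth XGC, connect these two approaches. Their GART estimator is robust over those mixtures that predict well on held-out target data. The same authors have since developed a different, semi-supervised estimator along these lines (Xiong et al., 2026).

The main guarantee for GART is the finite-sample rate in Theorem 3 of XGC. Its proof, the only one we know of, goes through three lemmas and ten high-probability events.

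The result is closely related to aggregation theory, where $L/n$ is the classical cost of linearly combining $L$ predictors (Tsybakov, 2003). Oracle inequalities for empirical risk minimization are known for bounded convex aggregation (Lecué, 2013), for sub-Gaussian classes (Lecué and Mendelson, 2013) and, with polynomial confidence, for heavy-tailed linear aggregation (Lecué and Mendelson, 2016). These results rely on empirical process theory. We show that a direct elementary argument is enough for GART.

### 1.1 Our results and contributions

Our contribution is a short proof of the rate of XGC. It rests on one comparison principle, Lemma 1. On a low-dimensional affine space through the true parameter, a vector that fits the data almost as well as another cannot be much farther from the truth. Applied to the first half of the target sample, this compares the fitted source mixture with the best one. Applied to the second half, it compares GART with its two benchmarks. The theorem follows by substituting the first inequality into the second.

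We add no assumptions and lose nothing in the rate. The bound holds simultaneously for all tolerances and all initial estimators. The probability printed in the original statement needs a correction, which we justify in Proposition 1.

### 1.2 Notations

The probability simplex in $\mathbb R^L$ is $\Delta_L$. We write $\|v\|_2$ for the Euclidean norm, $\|A\|_{\rm op}$ for the operator norm, and $\|v\|_M=(v^\top Mv)^{1/2}$ for a positive semidefinite matrix $M$. The sub-Gaussian norm is $\|\xi\|_{\psi_2}=\inf\{s>0:\mathbb E\exp(\xi^2/s^2)\le 2\}$. The constants $c,c_0,C$, and those implicit in $\lesssim$, depend only on $K,c_1,C_1,C_2$ from Section 3.1.

## 2 GART: model and estimation

### 2.1 The model

The target data are $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in\mathbb R^p\times\mathbb R$ with
$$
Y=X^\top\beta^*+\epsilon,\qquad \mathbb E(\epsilon\mid X)=0,\qquad \mathbb E\epsilon^2=\sigma^2,\qquad \mathbb EXX^\top=\Sigma .
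$$
We measure the distance to the truth by
$$
D(\beta)=\|\beta-\beta^*\|_\Sigma,\qquad\text{so that}\qquad \mathbb E(Y-X^\top\beta)^2=\sigma^2+D(\beta)^2. \tag{1}
$$
The $L$ sources have regression vectors $B=[b^{(1)},\dots,b^{(L)}]$. Their estimates $\widehat B=[\widehat b^{(1)},\dots,\widehat b^{(L)}]$ are computed from data independent of the target sample. The approximation error of source mixing is
$$
\alpha=\min_{\gamma\in\Delta_L}D(B\gamma)^2 .
$$
Let $\gamma^*$ be any minimizer. XGC fix one by a tie-breaking rule, and our result covers that choice.

### 2.2 The estimator

Split the target sample in advance into folds $\mathcal A_1,\mathcal A_2$ of roughly equal sizes $n_1,n_2$. For definiteness we take $n_j\ge n/3$; any other fixed fraction changes only the constants. Put
$$
\widehat R_j(\beta)=\frac1{n_j}\sum_{i\in\mathcal A_j}(Y_i-X_i^\top\beta)^2,\qquad j=1,2.
$$
The first fold produces two benchmarks. One is a target-only estimator $\widehat\beta_{\rm tar}$, such as the Lasso. The other is the fitted source mixture
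$$
\widehat\beta_{\rm mix}=\widehat B\widehat\gamma,\qquad \widehat\gamma\in\arg\min_{\gamma\in\Delta_L}\widehat R_1(\widehat B\gamma). \tag{2}
$$
With $\widehat B_0=[\widehat\beta_{\rm tar},\widehat B]$ and a tolerance $\tau\ge0$, the second fold defines the nonempty compact set
$$
\widehat{\mathcal S}(\tau)=\Big\{\gamma\in\Delta_{L+1}:\ \widehat R_2(\widehat B_0\gamma)\le\min\{\widehat R_2(\widehat\beta_{\rm tar}),\widehat R_2(\widehat\beta_{\rm mix})\}+\tau\Big\}. \tag{3}
$$
Given an initial estimator $\widehat\beta_{\rm init}$ and $\widehat\Sigma=n^{-1}\sum_iX_iX_i^\top$, the GART estimator is
$$
\widehat\beta_{\rm GART}=\widehat B_0\widehat\gamma_{\rm GART},\qquad \widehat\gamma_{\rm GART}\in\arg\min_{\gamma\in\widehat{\mathcal S}(\tau)}\|\widehat B_0\gamma-\widehat\beta_{\rm init}\|_{\widehat\Sigma}.
$$
XGC derive this as the plug-in version of a population minimax-regret problem. About this last minimization we use only that $\widehat\gamma_{\rm GART}\in\widehat{\mathcal S}(\tau)$.

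## 3 Theoretical analysis

### 3.1 Model assumptions

**Assumption 1.** The eigenvalues of $\Sigma$ lie in $[c_1,C_1]$ with $c_1>0$. Moreover, $\|\epsilon\|_{\psi_2}\le K$ and $\|X^\top v\|_{\psi_2}\le K\|v\|_2$ for all $v\in\mathbb R^p$.

**Assumption 2.** With probability at least $1-\delta(n)$,
$$
\|\widehat\beta_{\rm tar}-\beta^*\|_2^2\le C_2\,\frac{k\log p}{n}\,\sigma^2,
$$
where $k$ is the sparsity level of $\beta^*$.

These conditions are contained in Assumptions 2 and 3 of XGC, respectively, and we do not need their remaining hypotheses. The covariates need not be centered, and the noise need not be independent of them.

### 3.2 Theoretical properties

**Theorem 1** (XGC, Theorem 3). *Suppose that Assumptions 1 and 2 hold. There are constants $c,C>0$ such that, if $n\ge CL$ and $t\ge C$, then with probability at least*
$$
1-e^{-ct^2L}-e^{-cn}-\delta(n) \tag{4}
$$
*the following holds for every $\tau\ge0$ and every initial estimator:*
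$$
\|\widehat\beta_{\rm GART}-\beta^*\|_2^2\ \lesssim\ \tau+\frac{t^2L}{n}+\min\Big\{\frac{k\log p}{n}\sigma^2,\ \ \alpha+\|(B-\widehat B)\gamma^*\|_2^2\Big\}. \tag{5}
$$

The proof is in Section A.1. It passes through the oracle inequality (7), whose leading constant in the prediction norm tends to one as $t^2L/n\to0$.

The bound (5) is exactly that of XGC. Their proof establishes its key estimate with a probability of the form $1-3^Le^{-ct^2L}-2\cdot3^Le^{-cn}-\delta(n)$, which is (4) after adjusting constants. Their statement, however, merges the two exponentials and reads $1-\exp\{-c(t^2L+n)\}-\delta(n)$. The next result shows that they must be kept separate.

**Proposition 1.** *For every $M>0$ there are two sequences of models, indexed by $n$, with the following properties.*

1. *Both satisfy Assumptions 1–3 of XGC, with constants independent of $M$ and with $\delta(n)\to0$.*
2. *Both have $L=2$, $\alpha=0$ and $\|(B-\widehat B)\gamma^*\|_2^2=O_P(n^{-2})$.*
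3. *No estimator $\widetilde\beta$ satisfies $\mathbb P(\|\widetilde\beta-\beta^*\|_2^2\le M^2/n)\to1$ along both.*

In these models take $t=C$ and $\tau=1/n$. With probability tending to one, the right side of (5) is at most a constant times $1/n$, and this constant does not depend on $M$. The merged expression also tends to one, which contradicts the proposition for large $M$. We therefore regard it as a misprint for (4).

### 3.3 Comparison to existing arguments

The three comparisons that we make are those of XGC: the fitted mixture against the oracle mixture, and GART against each benchmark. The difference lies in how they are carried out. XGC expand each comparison into empirical norms and a noise term. They control these by separate covering arguments, transfer the empirical norm from one fold to the other, and finally return to the Euclidean norm. The general theory of Lecué and Mendelson (2013, 2016) also treats the quadratic and noise terms separately.

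Lemma 1 handles both terms with one matrix. Its conclusion involves only the population distance $D$, so no transfer between folds is needed. It compares two arbitrary vectors, so it applies directly to the constraint (3) and to its data-dependent benchmarks.

Two devices in its proof have clear precedents.

* **One extra coordinate.** Catoni (2016, Section 4.1) derives least squares bounds from a bound on an enlarged Gram matrix, and this is the closest earlier argument that we know. The same device is standard in sketched regression (Sarlós, 2006; Woodruff, 2014).
* **One random test vector.** The covariance bound in Step 3 of Section A.2 is well known (Vershynin, 2012, Theorem 5.39 and Remark 5.40). We prove it by applying the usual volume comparison directly to a random point instead of building a net. Estimating extreme eigenvalues with a random vector appears in Dixon (1983). Averaging over directions also underlies the PAC-Bayesian proofs of Oliveira (2016), Catoni (2016) and Zhivotovskiy (2024).

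## 4 Discussion

The proof shows that the rate is a property of the whole constraint set (3), so any rule that selects a point of this set inherits it. The dimension $p$ and the sparsity enter only through the preliminary estimators. Sub-Gaussianity is used only to bound one matrix of order at most $L+2$ on each fold. We do not address the minimax lower bound for the source-mixing class, which XGC leave open.

---

# Supplementary Materials

## A Proofs

Sections A.1 and A.2 contain the entire proof of Theorem 1. Section A.3 is independent of them.

### A.1 Proof of Theorem 1

**Lemma 1.** *Under Assumption 1 there is $c_0\in(0,1)$ with the following property. Let $0<\eta\le1/2$ and $\rho=(1+\eta)/(1-\eta)$. Let $V\subseteq\mathbb R^p$ be a subspace of dimension at most $L+1$ that is independent of fold $j$. With probability at least $1-2\cdot4^{L+2}e^{-c_0n\eta^2}$, for all $\beta,\beta'\in\beta^*+V$ and all $\tau\ge0$,*
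$$
\widehat R_j(\beta)\le\widehat R_j(\beta')+\tau\quad\Longrightarrow\quad D(\beta)\le\rho\,\big(D(\beta')+\sqrt\tau+2\eta\big). \tag{6}
$$

Take $\eta=\min\{t\sqrt{L/n},\,1/2\}$, so that $1\le\rho\le3$. Set
$$
V_1=\operatorname{span}\{\widehat b^{(l)}-\beta^*:1\le l\le L\},\qquad V_2=V_1+\operatorname{span}\{\widehat\beta_{\rm tar}-\beta^*\}.
$$
Each $V_j$ is independent of fold $j$. Hence (6) holds for both pairs $(j,V_j)$ outside an event of probability at most $4^{L+3}e^{-c_0n\eta^2}$.

Since simplex weights sum to one, $\beta^*+V_1$ contains $\widehat\beta_{\rm mix}$ and $\widehat B\gamma^*$. Likewise, $\beta^*+V_2$ contains $\widehat\beta_{\rm GART}$ and both benchmarks. Applying (6) to (2) and to (3) gives
$$
\begin{aligned}
D(\widehat\beta_{\rm mix})&\le\rho\,\big(D(\widehat B\gamma^*)+2\eta\big),\\
D(\widehat\beta_{\rm GART})&\le\rho\,\big(\min\{D(\widehat\beta_{\rm tar}),D(\widehat\beta_{\rm mix})\}+\sqrt\tau+2\eta\big).
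\end{aligned}
$$
Substituting the first inequality into the second,
$$
D(\widehat\beta_{\rm GART})\le\rho^2\big(\min\{D(\widehat\beta_{\rm tar}),D(\widehat B\gamma^*)\}+\sqrt\tau+4\eta\big). \tag{7}
$$
Now $D(\widehat B\gamma^*)\le\sqrt\alpha+\|(B-\widehat B)\gamma^*\|_\Sigma$ and $c_1\|v\|_2^2\le\|v\|_\Sigma^2\le C_1\|v\|_2^2$. Squaring (7) therefore gives (5) on the event of Assumption 2.

To obtain (4), take $C=48/c_0$. Then $n\eta^2=\min\{t^2L,n/4\}\ge12L/c_0$. Since $4^{L+3}\le e^{6L}$,
$$
4^{L+3}e^{-c_0n\eta^2}\le e^{-c_0n\eta^2/2}\le e^{-c_0t^2L/2}+e^{-c_0n/8}.\qquad\blacksquare
$$

### A.2 Proof of Lemma 1

Condition on $V$. Let the columns of $W$ be a basis of $V$ with $W^\top\Sigma W=I$, and let $d=\dim V+1\le L+2$. Define
$$
Z_i=(W^\top X_i,\,-\epsilon_i)\in\mathbb R^d,\qquad A=\frac1{n_j}\sum_{i\in\mathcal A_j}\big(Z_iZ_i^\top-\mathbb EZ_iZ_i^\top\big).
$$

**Step 1: $\|A\|_{\rm op}\le\eta$ implies (6).** Write $\beta=\beta^*+Wu$, $z=(u,1)$ and $a=\|u\|_2=D(\beta)$. Define $u',z',a'$ in the same way from $\beta'$. Since $X_i^\top\beta-Y_i=z^\top Z_i$, identity (1) gives
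$$
\widehat R_j(\beta)=\sigma^2+a^2+z^\top Az .
$$
The last coordinate cancels in $z'-z$, so $\|z'-z\|_2\le a+a'$, while $\|z'+z\|_2\le a+a'+2$. As $A$ is symmetric, the hypothesis of (6) yields
$$
(a-a')(a+a')\ \le\ \tau+(z'-z)^\top A(z'+z)\ \le\ \tau+\eta\,(a+a')(a+a'+2).
$$
If $a\le\sqrt\tau$, there is nothing to prove. Otherwise divide by $a+a'>\sqrt\tau$ to get $a-a'\le\sqrt\tau+\eta(a+a'+2)$. This says that $(1-\eta)a\le(1+\eta)a'+\sqrt\tau+2\eta$, which implies (6).

**Step 2: a fixed direction.** This is the usual Chernoff computation. Fix $x\in\mathbb R^d$ with $\|x\|_2\le4$. By Assumption 1,
$$
\|x^\top Z_i\|_{\psi_2}\le\kappa:=1+4K(1+c_1^{-1/2}),
$$
so $\xi_i=(x^\top Z_i)^2/\kappa^2$ satisfies $\mathbb Ee^{\xi_i}\le2$. For $|\lambda|\le1$, the exponential series gives
$$
\mathbb Ee^{\lambda\xi_i}\le1+\lambda\,\mathbb E\xi_i+\lambda^2\,\mathbb E(e^{\xi_i}-1)\le\exp(\lambda\,\mathbb E\xi_i+\lambda^2).
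$$
Since $x^\top Ax=\kappa^2n_j^{-1}\sum_{i\in\mathcal A_j}(\xi_i-\mathbb E\xi_i)$, Markov's inequality with $\lambda=\pm\eta/(2\kappa^2)$ shows that
$$
\mathbb P(|x^\top Ax|>\eta)\le2e^{-n_j\eta^2/(4\kappa^4)}\le2e^{-c_0n\eta^2},\qquad c_0=\frac1{12\kappa^4}. \tag{8}
$$

**Step 3: a random direction.** Draw $U$ uniformly from the ball of radius $4$ about the origin of $\mathbb R^d$, independently of the data. Let $v$ be a unit eigenvector of $A$ with $|v^\top Av|=\|A\|_{\rm op}$. Given the data, $U$ falls in the unit ball about $3v$ with probability $4^{-d}$. In that case $U=sv+w$ with $s\ge2$, $w\perp v$ and $\|w\|_2\le1$, so
$$
|U^\top AU|=|s^2v^\top Av+w^\top Aw|\ge3\|A\|_{\rm op}.
$$
Therefore
$$
4^{-d}\,\mathbb P(\|A\|_{\rm op}>\eta)\ \le\ \mathbb P(|U^\top AU|>\eta)\ \le\ 2e^{-c_0n\eta^2},
$$
where the last inequality is (8), applied conditionally on $U$. Together with Step 1 and $d\le L+2$, this proves the lemma. $\blacksquare$

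### A.3 Proof of Proposition 1

We use Le Cam's two-point method. Let $n>18M^2$ and $p=n$. Take two sources, each of sample size $n^2$, with $b^{(1)}=0$ and $b^{(2)}=e_1$, the first coordinate vector. In every population, let the covariates be $N(0,I_p)$ and the errors be independent $N(0,1)$ variables. Under $\mathbb P_0$ let $\beta^*=0$. Under $\mathbb P_1$ let $\beta^*=\theta e_1$, where $\theta=3M/\sqrt n<1$. In both cases $\alpha=0$ and all regression vectors are $1$-sparse. The design, noise and sparsity conditions in Assumptions 1 and 2 of XGC thus hold for large $n$.

Let every preliminary estimator be least squares on the first covariate alone. From $m$ observations, its squared error is $O_P(1/m)$, both in the Euclidean norm and in the empirical prediction norm of the target design. The law of this error does not depend on $M$. Assumption 3 of XGC asks that these squared errors be $\lesssim(\log p)/m$ with probability tending to one. This holds because $\log p\to\infty$. We also have $\|(B-\widehat B)\gamma^*\|_2^2=O_P(n^{-2})$. This proves the first two claims.

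The source data have the same law in both models. The likelihood ratio is therefore $\Lambda=\prod_{i\le n}\exp(\theta X_{i1}Y_i-\theta^2X_{i1}^2/2)$, and
$$
\mathbb E_0\Lambda^2=\big(\mathbb Ee^{\theta^2X_{11}^2}\big)^n=(1-2\theta^2)^{-n/2}\longrightarrow e^{9M^2}.
$$
For an estimator $\widetilde\beta$, let $F=\{\|\widetilde\beta\|_2>M/\sqrt n\}$. If $\widetilde\beta$ has the stated accuracy under $\mathbb P_0$, then $\mathbb P_0(F)\to0$. By Cauchy–Schwarz,
$$
\mathbb P_1(F)^2\le\mathbb P_0(F)\,\mathbb E_0\Lambda^2\longrightarrow0 .
$$
Outside $F$ we have $\|\widetilde\beta-\theta e_1\|_2\ge2M/\sqrt n$, so $\widetilde\beta$ does not have the stated accuracy under $\mathbb P_1$. $\blacksquare$
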